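# The Optimal Redesign Radius for Plug-and-Play Gray-Box $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play control lets subsystems join or leave a network while only nearby controllers are redesigned, but it may refuse changes that a centralized redesign could accommodate. We determine how far the redesign must reach to avoid this. The setting is static state feedback for bounded-degree linear networks described by partial models and data, with one $\mathcal H_2$ specification per agent. The benchmark is the centralized multiplier LMI with a uniformly bounded certificate. Over $T$ changes, every request that the benchmark admits can be accepted, and all specifications met within a fixed factor $1+\varepsilon$, by changing gains within $O(2^{\log^*T})$ hops of the request. This order is optimal: on suitable networks with diagonal uncertainty, a radius of smaller order cannot preserve robust stability. The optimal protocol solves a system-wide LMI for each request. A second protocol has radius $O(\log\log T)$, and its LMIs involve on average polylogarithmically many agents per accepted request.

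**Keywords:** plug-and-play control, data-driven robust control, distributed controller synthesis, fundamental limitations

## 1. Introduction

Large interconnected systems change while they operate. Units are connected and retired, and new measurements alter what is known about those in service. Recommissioning every controller after each event is impractical, so plug-and-play control confines the redesign to the vicinity of the event (Stoustrup (2009)).

Nestor and Teng (2026) recently combined partial models with local data to synthesize distributed $\mathcal H_2$ controllers, using the multipliers of Berberich et al. (2023). They left adaptive plug-and-play design open. The difficulty is that one local change can move the solution of the synthesis problem everywhere, while the errors of successive local repairs can accumulate. Here we ask how local the redesign can be if no centrally feasible request may be refused.

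### 1.1 Related Work

The schemes of Riverso et al. (2013) and Zeilinger et al. (2013) redesign neighboring controllers and refuse a request when a local test fails. Sequential synthesis for growing networks is developed by Welikala et al. (2022). Recent work uses contracts (Bodmer et al. (2026)) and neural controllers (Saccani et al. (2026)). These methods rest on sufficient conditions. We know of no earlier bound on the radius needed to accept every request that a centralized robust design admits.

For a fixed, known plant, controllers of limited range are nearly optimal under growth conditions on the graph (Shin et al. (2023), Zhou and Matias (2026)). Design with limited model information is studied by Farokhi et al. (2013). Limiting the changes to a solution is also a theme of dynamic graph algorithms (Brodal and Fagerberg (1999)).

Our combinatorial tools come from differential privacy. Lemma 3 adapts the recursion of Beimel et al. (2016). Lemma 6 adapts constructions of Bun et al. (2015) and of Cohen et al. (2023), who identified the rate $2^{\log^*}$ for private quasi-concave optimization. The connection with controller synthesis is the new element.

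### 1.2 Main Contributions

Fix bounds on the degree and on the centralized certificate, and fix an accuracy $\varepsilon$. We prove the following for sequences of at most $T$ changes.

1. A redesign radius $O(2^{\log^*T})$ suffices, with controllers of constant communication range (Theorem 4). The benchmark may use a dense gain and a dense Lyapunov matrix. Neither weak coupling nor a growth condition is assumed.
2. With radius $O(\log\log T)$, the LMIs need only involve $(\log T)^{O(1)}$ agents on average per accepted request (Theorem 5).
3. For sufficiently large constant bounds on the degree and the certificate, radius $\Omega(2^{\log^*T})$ is necessary (Theorem 8). The example has diagonal norm-bounded uncertainty, and it applies even if all requests are known in advance.

### 1.3 Notation

For a symmetric matrix $S$, we write $S[a]=a^\top Sa$, and $S[a,b]$ for its value at the stacked vector. The Euclidean norm is $|\cdot|$, and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Then $\log^*T$ is the least $n$ with $\mathrm{tow}(n)\ge T$.

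## 2. Problem Formulation

The agents form the vertex set $\mathcal V$ of an undirected graph, and $\mathcal N_i$ consists of $i$ and its neighbors. With $\zeta_i=(x_{\mathcal N_i},u_i)$, agent $i$ obeys

$$x_i^{k+1}=(\mathcal A_i+\tilde\Delta_i\mathcal C_i)\zeta_i^k+B_{d,i}d_i^k, \tag{1}$$

where only $\tilde\Delta_i$ is unknown. The performance output is $\zeta=(x,u)$. Positive definite block-diagonal state and input weights reduce to this case by local changes of coordinates.

**Assumption 1.** Every agent has at most $D$ neighbors. Its data and prior knowledge give a nonempty set $\boldsymbol\Delta_i$ of possible matrices $\tilde\Delta_i$ and a convex cone $\mathbf P_i$ of multipliers. These satisfy $\Pi_i[\eta_i,\tilde\Delta_i^\top\eta_i]\ge0$ for all $\eta_i$, all $\Pi_i\in\mathbf P_i$ and all $\tilde\Delta_i\in\boldsymbol\Delta_i$.

The combined multipliers of Nestor and Teng (2026) have this form. Each agent also specifies a bound $\gamma_i$ on the $\mathcal H_2$ norm from $d_i$ to $\zeta$. The *description* of an agent consists of its neighbor list, its known matrices, $\boldsymbol\Delta_i$, $\mathbf P_i$ and $\gamma_i$.

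Fix $p\ge1$. For $C\subseteq\mathcal V$, we define a convex synthesis problem $\mathcal L(C)$. Its variables are multipliers $\Pi_i\in\mathbf P_i$, $i\in C$, and a matrix $X$. The columns of $X$ correspond to the states of $C$, and its rows to the coordinates of $\zeta$ that occur in some $\zeta_i$, $i\in C$. The square block $E$ formed by the rows of the states of $C$ must be symmetric. Put $g_i=\mathcal A_i^\top\eta_i+\mathcal C_i^\top v_i$, padded with zeros where needed. We require, for all vectors $\eta,v,\xi,c,\zeta_i$ and all $i\in C$,

$$2\Big(c+\sum_{j\in C}g_j\Big)^\top X\xi+\sum_{j\in C}\Pi_j[\eta_j,v_j]-E[\eta]-E[\xi]-|c|^2\le0, \tag{2a}$$

$$E\succeq I/p,\qquad \operatorname{trace}\big(B_{d,i}^\top(E^{-1})_{ii}B_{d,i}\big)\le\gamma_i^2, \tag{2b}$$

$$2g_i^\top\zeta_i+\Pi_i[\eta_i,v_i]\le p(|\eta_i|^2+|\zeta_i|^2). \tag{2c}$$

A network is *admissible* if $\mathcal L(\mathcal V)$ is feasible.

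To interpret these conditions, define

$$N_i[\eta_i,\zeta_i]=\max_{v_i}\big\{2g_i^\top\zeta_i+\Pi_i[\eta_i,v_i]\big\},\qquad N[\eta,\zeta]=\sum_iN_i[\eta_i,\zeta_i].$$

By (2c), the maximum is attained and is a quadratic form. Assumption 1 gives

$$2\eta_i^\top(\mathcal A_i+\tilde\Delta_i\mathcal C_i)\zeta_i\le N_i[\eta_i,\zeta_i]\le p(|\eta_i|^2+|\zeta_i|^2). \tag{3}$$

Hence $\|N_i\|\le p$ and $N_i[0,\zeta_i]\ge0$. For $C=\mathcal V$, write $X=[E;KE]$ and $P=E^{-1}$. Maximizing over $v$ and $c$ shows that (2a) is equivalent to

$$N[\eta,\zeta]+|\zeta|^2-P^{-1}[\eta]\le P[x]\quad\text{for all }\eta,x,\text{ with }\zeta=(x,Kx). \tag{4}$$

Let $x^+$ be the undisturbed successor state of any possible plant. Taking $\eta=Px^+$ gives $P[x^+]+|\zeta|^2\le P[x]$, which certifies stability and the bounds $\gamma_i$.

**Remark 1.** The problem $\mathcal L(\mathcal V)$ is the centralized gray-box LMI with one multiplier per agent. Every strictly feasible point of that LMI satisfies the two bounds involving $p$ once $p$ is large enough. Our restriction is that one $p$ serves all networks in the sequence. For the output $\zeta$, the local LMIs of Nestor and Teng (2026) sum to (2a) with a block-diagonal $E$, so their designs are included.

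**Remark 2.** A solution of $\mathcal L(C)$ restricts to a solution of $\mathcal L(C')$ for $C'\subseteq C$. To see this, set the unused vector components to zero and use $(E_{C'C'})^{-1}\preceq(E^{-1})_{C'C'}$. Moreover, $\mathcal L(C')$ depends only on the descriptions of the agents in $C'$.

The network starts empty and changes through *requests*. A plug-in or unplugging request adds or removes one agent and revises the descriptions of its neighbors. It *touches* that agent and those neighbors. An update request revises and touches one agent, for instance after new data arrive, and leaves the graph unchanged. An agent keeps its state and input dimensions while it is present.

Accepted requests are numbered $t=1,\ldots,T$, where the bound $T\ge4$ is known. We write $\tau_i$ for the number of the latest one that touched $i$.

**Definition 1.** For $\varepsilon\in(0,1]$, a protocol is *$\varepsilon$-lossless with redesign radius $r$* if:

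1. it accepts every request that results in an admissible network;
2. after every accepted request, its feedback $u=Kx$ stabilizes all possible plants, and the squared $\mathcal H_2$ norm from each $d_i$ to $\zeta$ is at most $(1+\varepsilon)\gamma_i^2$;
3. an agent changes its gains only if it is within $r$ hops of an agent touched by the accepted request.

The guarantee concerns each configuration separately. We do not analyze the transients caused by switching between configurations.

## 3. Main Results

Throughout this section, let

$$\kappa=\frac{\varepsilon}{18p^2},\qquad \delta=\frac{\kappa}{3(D+1)^2p^2}.$$

### 3.1 Blending Multipliers from Earlier Designs

Suppose that at each accepted request $s$ we stored a solution $(X^s,\Pi^s)$ of $\mathcal L(C_s)$, for some set $C_s$ in the network of that time. At the current time $t$, we call probability distributions $\mu_i$ on $\{1,\ldots,t\}$ *valid weights* if

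- $\mu_i(s)>0$ only when $s\ge\tau_i$ and $i\in C_s$;
- $\mathrm{TV}(\mu_i,\mu_j)\le\delta$ whenever $i$ and $j$ are neighbors.

**Lemma 1.** Given valid weights, let $\bar\Pi_i=\sum_s\mu_i(s)\Pi_i^s$, and let $\bar N$ be the corresponding form. Then $\bar\Pi_i\in\mathbf P_i$ satisfies (2c). There are $\bar K$ and $\bar E$ such that $\bar E$ satisfies (2b) and, for all $\eta$ and $\zeta=(x,\bar Kx)$,

$$\bar N[\eta,\zeta]+|\zeta|^2-\bar E[\eta]\le\bar E^{-1}[x]+\kappa(|\eta|^2+|\zeta|^2). \tag{5}$$

*Proof.* The first claim follows from convexity. For the second, we use a quadratic partition of unity, as in the IMS localization formula (Cycon et al. (1987)).

By Remark 2, solution $s$ restricts to a solution of the current problem on $\{i:\mu_i(s)>0\}$. We use these restrictions and pad with zeros. Put $\varphi_i(s)=\sqrt{\mu_i(s)}$, and let $\Phi_s$ multiply the coordinates owned by agent $i$ by $\varphi_i(s)$. Define

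$$\bar X=\sum_s\Phi_sX^s\Phi_s=[\bar E;\bar K\bar E],\qquad\text{where }\bar E=\sum_s\Phi_sE^s\Phi_s.$$

Since $\sum_s\Phi_s^2=I$, the matrix $\bar E$ is an isometric compression of $\operatorname{diag}_s(E^s)$. Therefore $\bar E\succeq I/p$ and $\bar E^{-1}\preceq\sum_s\Phi_s(E^s)^{-1}\Phi_s$. The diagonal blocks of the last inequality give (2b).

Evaluate (2a) for solution $s$ at $\Phi_s\eta$, $\Phi_sv$, $\Phi_s\xi$ and

$$c^s=\Phi_s\Big(c+\sum_ig_i\Big)-\sum_i\varphi_i(s)g_i.$$

Summing over $s$ shows that the left side of (2a) for $(\bar X,\bar\Pi)$ is at most $\sum_s|c^s|^2-|c|^2$.

Let $g_{ij}$ be the part of $g_i$ on the coordinates owned by $j$. Then

$$c_j^s=\varphi_j(s)c_j+\sum_{i\in\mathcal N_j\setminus j}\big(\varphi_j(s)-\varphi_i(s)\big)g_{ij}.$$

For neighbors, $2\varphi_j^\top(\varphi_j-\varphi_i)=|\varphi_j-\varphi_i|^2\le2\delta$. With $G_j=\sum_{i\in\mathcal N_j\setminus j}|g_{ij}|$, it follows that

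$$\sum_s|c^s|^2-|c|^2\le\sum_j\big(2\delta|c_j|G_j+2\delta G_j^2\big)\le\delta|c|^2+3D\delta\sum_i|g_i|^2.$$

Now take $\xi=\bar E^{-1}x$ and $c=\zeta=\bar X\xi$, and let each $v_i$ attain the maximum that defines $\bar N_i$. Then $2g_i=\nabla_{\zeta_i}\bar N_i[\eta_i,\zeta_i]$, so $|g_i|^2\le p^2(|\eta_i|^2+|\zeta_i|^2)$. Since $\sum_i|\zeta_i|^2\le(D+1)|\zeta|^2$, we obtain (5). ∎

### 3.2 Distributed Controllers from Multipliers

The gain $\bar K$ may be dense. We replace it by a gain computed from nearby multipliers, using polynomial approximation of inverses as in Demko et al. (1984) and Shin et al. (2023).

**Lemma 2.** There are a constant $\rho=\rho(D,p,\varepsilon)$ and a fixed rule that maps the multipliers of Lemma 1 to a gain $K$ satisfying item 2 of Definition 1. Block row $i$ of $K$ vanishes beyond $\rho$ hops and depends only on the descriptions and multipliers within $\rho$ hops of $i$.

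*Proof.* Write

$$\bar N[\eta,\zeta]+|\zeta|^2-2\kappa(|\eta|^2+|\zeta|^2)=S[\eta]+2\eta^\top G\zeta+R[\zeta].$$

By (3), $R\succeq I/2$, and the norms of $S,G,R$ are bounded in terms of $D$ and $p$. Setting $x=0$ in (5) gives $\bar E-S\succeq\kappa I$. For $E\succeq\bar E$, define

$$H(E)=R+G^\top(E-S)^{-1}G,\qquad F(E)=(H(E)^{-1})_{xx}.$$

Then $F(E)^{-1}[x]=\min_uH(E)[x,u]$, and the minimum is attained by the gain $K(E)=(H(E)^{-1})_{ux}F(E)^{-1}$. The identity

$$H(E)^{-1}[y]=\min_\eta\big\{(E-S)[\eta]+R^{-1}[y-G^\top\eta]\big\}$$

shows that $F$ is monotone and concave, with $F(E)\preceq2I$. By (5), $F(\bar E)^{-1}\preceq\bar E^{-1}-\kappa I$. Hence $F(\bar E)\succeq\bar E+\sigma I$, where $\sigma=\kappa/p^2$.

Let $E_0=2I$ and $E_{n+1}=F(E_n)$. This sequence decreases and stays above $\bar E$. We claim that $Z_n=E_n-\bar E$ satisfies

$$Z_{n+1}\succeq(1-\beta_n)Z_n,\qquad\beta_n=(1-\sigma/2)^n.$$

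This is clear for $n=0$. If it holds for $n$, then $E_{n+1}\succeq(1-\beta_n)E_n+\beta_n\bar E$. Concavity, monotonicity and $Z_{n+1}\preceq2I$ then give

$$Z_{n+2}\succeq(1-\beta_n)Z_{n+1}+\beta_n\sigma I\succeq(1-\beta_{n+1})Z_{n+1}.$$

Fix $n$ with $2\beta_n\le\kappa$, so that $E_n-E_{n+1}\preceq\kappa I$. Put $P=E_{n+1}^{-1}$, and note that $P\preceq\bar E^{-1}\preceq pI$.

The gain $K(E_n)$ is obtained from the blocks of $S,G,R$ by a fixed number of sums, products and inversions. Every inverted matrix is symmetric, with spectrum in a compact subinterval of $(0,\infty)$ that depends only on $D,p,\varepsilon$. Replace each inversion by a polynomial that approximates $1/z$ on a slightly larger interval. The errors propagate in operator norm with constants independent of the dimensions. We thus obtain a fixed matrix polynomial $K$ so close to $K(E_n)$ that

$$H(E_n)[x,Kx]\le P[x]+\kappa|x|^2.$$

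The matrices $S,G,R$ are locally determined and couple agents at most two hops apart. This gives the locality of $K$.

For $\zeta=(x,Kx)$ and every $\eta$, the preceding inequalities imply

$$\bar N[\eta,\zeta]+|\zeta|^2-P^{-1}[\eta]\le P[x]+3\kappa(|\eta|^2+|\zeta|^2).$$

Take $\eta=Px^+$ and use (3) to obtain

$$(1-3\kappa p)P[x^+]+(1-3\kappa)|\zeta|^2\le P[x].$$

In particular, $P[x^+]\le2p|x|^2$, and hence $P[x^+]+(1-9\kappa p^2)|\zeta|^2\le P[x]$. Here $1-9\kappa p^2=1-\varepsilon/2\ge1/(1+\varepsilon)$. Thus the closed loop is stable, and its observability Gramian is at most $(1+\varepsilon)\bar E^{-1}$. The $\mathcal H_2$ bounds follow from (2b). ∎

### 3.3 Synthesis with the Optimal Radius

It remains to choose valid weights that change only near a request. Two nondecreasing integer tuples $a,a'$ of length $m$ *interlace* if $a_j\le a'_{j+1}$ and $a'_j\le a_{j+1}$ for all $j<m$.

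**Lemma 3.** For some $m\le400\cdot2^{\log^*T}/\delta$, one can assign to every nondecreasing $m$-tuple $a$ in $\{0,\ldots,T\}$ a distribution on the integers in $[a_1,a_m]$, such that interlacing tuples receive distributions within total variation $\delta$.

*Proof.* Put $b_n=\lceil24(3/2)^n/\delta\rceil$, $m_0=2b_0$ and $m_n=2m_{n-1}+4b_n$. Then $m_n\le400\cdot2^n/\delta$ and $\sum_n8/b_n\le\delta$. By induction, we construct a rule for $m_n$-tuples in $\{0,\ldots,\mathrm{tow}(n)\}$ with variation at most $\sum_{j\le n}8/b_j$.

For a tuple of even length $m$, consider the nested integer intervals $J_j=[a_j,a_{m+1-j}]$, $j\le m/2$. Let $q(s)$ be the number of them that contain $s$. For interlacing tuples, $J_{j+1}\subseteq J'_j$ and $J'_{j+1}\subseteq J_j$, so $|q-q'|\le1$ everywhere. We also use that two nonnegative vectors $\psi,\psi'$, once normalized, are within total variation $\|\psi-\psi'\|_1/\|\psi\|_1$.

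For $n=0$, sample in proportion to $q$. The variation is at most $2/b_0$.

For $n\ge1$, write $b=b_n$ and $m'=m_{n-1}$. The numbers $\lfloor\log_2|J_j|\rfloor$, for $j=b+m',\ldots,b+1$, form a nondecreasing $m'$-tuple in $\{0,\ldots,\mathrm{tow}(n-1)\}$. This construction preserves interlacing. Apply the previous rule to draw $\ell$, and put $g=2^\ell$. Then $|J_{b+1}|\ge g$ and $|J_{b+m'}|<2g$. Now sample a multiple $s$ of $g$ in proportion to

$$\psi(s)=\max\Big\{0,\ \min\Big(q(s),\ \max_{|s'-s|<g}q(s')-b-m'\Big)\Big\}.$$

If $\psi(s)>0$, then $s\in J_1$, and $s$ is at distance less than $g$ from $J_{b+m'}$. At most four multiples of $g$ qualify. Moreover, $J_{b+1}$ contains a block of $g$ consecutive integers that meets $J_{m'+2b}$. The multiple of $g$ in this block has $\psi(s)=b$.

For interlacing tuples that draw the same $\ell$, we therefore have $\|\psi-\psi'\|_1\le8$ and $\|\psi\|_1\ge b$. Coupling the two draws of $\ell$ shows that this step adds at most $8/b$ to the variation. ∎

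**Theorem 4.** Under Assumption 1, there is an $\varepsilon$-lossless protocol for $T$ accepted requests with redesign radius at most

$$\frac{400}{\delta}\,2^{\log^*T}+\rho.$$

Its controllers have communication range $\rho$. The constants $\delta$ and $\rho$ depend only on $D,p,\varepsilon$.

*Proof.* On each request, solve $\mathcal L(\mathcal V)$ for the requested network, and refuse the request if this is infeasible. Otherwise store the multipliers. Agent $i$ forms the tuple

$$a_j(i)=\max\{\tau_l:\operatorname{dist}(i,l)\le j-1\},\qquad j=1,\ldots,m,$$

and takes $\mu_i$ from Lemma 3. The tuples of neighbors interlace, and $\tau_i=a_1(i)\le a_m(i)\le t$. The weights are therefore valid, and Lemmas 1 and 2 supply the controller.

Suppose that no touched agent lies within $m+\rho$ hops of $i$. The ends of every added or removed edge are touched, so this ball keeps its graph, descriptions and times $\tau_l$. The weights and blended multipliers within $\rho$ hops of $i$ are then unchanged, and so are the gains of $i$. ∎

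Thus each request retunes at most $(D+1)^{O(2^{\log^*T})}$ agents, which grows more slowly than any fixed iterate of the logarithm. For a network grown by plug-ins alone, $T$ is its final size.

### 3.4 Synthesis from Subnetwork Problems

A larger radius allows most of the system-wide computation to be avoided. The agents need a common request counter and a record of which agents were touched. We combine the binary rebuilding schedule of Bentley and Saxe (1980) with exponentially decaying selection probabilities, as in Linial and Saks (1993).

**Theorem 5.** Under Assumption 1, there is an $\varepsilon$-lossless protocol with redesign radius $O(\log\log T)$ and communication range $\rho$. At accepted request $t$ it solves a single problem $\mathcal L(C_t)$, and

$$\frac1t\sum_{s\le t}|C_s|=O\big((\log T)^{c}\big)\qquad\text{for all }t\le T.$$

The exponent $c$ and the implied constants depend only on $D,p,\varepsilon$. Work on refused requests is not counted.

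*Proof.* Put $L=1+\lfloor\log_2T\rfloor$, $\alpha=\delta/2$ and $w=\lceil\alpha^{-1}\ln(4L/\delta)\rceil$. Let $\nu(s)$ be the largest power of two that divides $s$, and put $s^+=s+\nu(s)$.

In the network at time $s$, let $e_s(i)$ be the distance from $i$ to the agents touched during $(s-\nu(s),s]$. Distances to an empty set are infinite. Define $C_s=\{i:e_s(i)\le w\}$. A request is refused only if its problem $\mathcal L(C_t)$ is infeasible, in which case the requested network is inadmissible by Remark 2. The size bound follows from

$$|C_s|\le\nu(s)(D+1)^{w+1},\qquad\sum_{s\le t}\nu(s)\le tL.$$

In the current network, let $f_i(s)$ be the distance from $i$ to $\{l:\tau_l\ge s\}$. For $\tau_i\le s\le t$, define

$$h_s(i)=\max\{e_s(i),\ f_i(s)-2w,\ 2w+1-f_i(s^+)\}.$$

Let $\pi_s(i)=e^{-\alpha h_s(i)}$ if $h_s(i)\le w$, and $\pi_s(i)=0$ otherwise. Mark each $s$ independently with probability $\pi_s(i)$, and let $\mu_i$ be the distribution of the latest marked time. We verify that these weights are valid.

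*Some time is always marked.* Let $\tau'$ be the latest touch within $2w$ hops of $i$. Take the last term $s\le\tau'$ of the sequence $\tau_i,\tau_i^+,\tau_i^{++},\ldots$. Its interval $(s-\nu(s),s]$ contains $\tau_i$, so $e_s(i)=0$. Also $f_i(s)\le2w<f_i(s^+)$. Hence $\pi_s(i)=1$. Every marked time $s$ has $i\in C_s$ by construction.

*At most $L$ times have $\pi_s(i)>0$.* Let $\tau''$ be the latest touch within $w$ hops of $i$. If $\pi_s(i)>0$, then $f_i(s^+)>w$, so $\tau''<s+\nu(s)$. Also, at time $s$ there was a path of length at most $w$ from $i$ to an agent touched after $s-\nu(s)$. This path still exists as far as its first agent that has been touched since $s-\nu(s)$. Hence $\tau''>s-\nu(s)$. For each value of $\nu(s)$, at most one $s$ meets both bounds.

*Neighbors have close weights.* For neighbors $i,j$ and $s\ge\max(\tau_i,\tau_j)$, their edge already existed at time $s$. Thus $h_s(i)\le h_s(j)+1$ and conversely, which gives

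$$|\pi_s(i)-\pi_s(j)|\le\alpha\max\{\pi_s(i),\pi_s(j)\}+e^{-\alpha w}.$$

The last term is needed for at most $2L$ times. Couple the marks of both agents through common uniform random variables. The latest time marked by either is at least $\max(\tau_i,\tau_j)$. The probability that only one of them marks it is at most $\alpha+2Le^{-\alpha w}\le\delta$.

Finally, if a request touches no agent within $3w$ hops of $i$, then $\min\{f_i(s),3w+1\}$ is unchanged for every $s$, and $\pi_t(i)=0$. So $\mu_i$ is unchanged. Lemmas 1 and 2 now give the theorem with radius $3w+\rho$. ∎

## 4. Worst-Case Networks

We now show that the order in Theorem 4 cannot be improved. The example is a load allocation problem that is easy at each instant, but has no allocation that serves all instants. Such an obstruction is suggested by the duality between smooth weights and flows in Bell and Nagórko (2021).

Set $D=1800$, $\beta=1/(50D^2)$, $n_0=2/\beta$ and $n_{j+1}=n_j^{n_j}$.

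**Lemma 6.** For every $\ell\ge0$ there is a nonempty bipartite multigraph with at most $n_\ell^2$ edges and the following properties.

1. Each vertex $a$ carries a nondecreasing tuple $(a_1,\ldots,a_m)$ in $\{1,\ldots,n_\ell\}$, where $m=2^\ell$. Adjacent vertices carry interlacing tuples.
2. For each integer $s$, every edge can be assigned to one of its ends so that each vertex with $s\in[a_1,a_m]$ receives at most a fraction $\beta$ of its edges.

*Proof.* We prove the claim with the fraction $\sum_{j<\ell}1/n_j\le\beta$. For $\ell=0$, take one edge with end labels $(1)$ and $(2)$. Assign it to $(2)$ when $s=1$, and to $(1)$ otherwise.

For the induction step, put $n=n_\ell$. Identify $\{1,\ldots,n_{\ell+1}\}$ with the words of length $n$ over $n$ letters, in lexicographic order. The words that share their first $j$ letters with a word $\omega$ form an interval $[L_j,R_j]$ containing $\omega$.

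The new edges are the pairs $(e,\omega)$, where $e$ is an old edge. For each end $a$ of $e$, the new edge has the end $(a,\omega_1\cdots\omega_{a_m})$, with label

$$(L_{a_1},\ldots,L_{a_m},R_{a_m},\ldots,R_{a_1}).$$

Adjacent labels interlace, because the intervals are nested and all contain $\omega$. There are at most $n_\ell^2n_{\ell+1}\le n_{\ell+1}^2$ edges.

For a word $s$, assign $(e,\omega)$ as $e$ was assigned at time $j$, where $j$ is the length of the common prefix of $s$ and $\omega$. For other integers $s$, any assignment will do.

Consider a new vertex over $a$ whose interval contains $s$. On all its edges, $j\ge a_1$. The vertex does not determine any letter of $\omega$ after position $a_m$, so $j>a_m$ for at most a fraction $1/n$ of its words. For each remaining word, the induction hypothesis bounds the fraction of edges $e$ that are assigned to $a$. ∎

To bound the degree, we use the standard random construction of concentrators (Pinsker (1973)).

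**Lemma 7.** If $D$ divides $n$, then a set of $n$ items has three partitions into groups of size $D$ with the following property. Any set of at most $\beta n$ items can be matched to distinct groups containing them, where groups from different partitions count as distinct.

*Proof.* Choose the partitions independently and uniformly. If Hall's condition fails, then for some $j\le\beta n$ there are $j$ items whose groups all belong to a set of $j$ groups. This has probability at most

$$\sum_{1\le j\le\beta n}\binom nj\binom{3n/D}{j}\Big(\frac{jD}{n}\Big)^{3j}\le\sum_{j\ge1}(3e^2D^2\beta)^j<1.\qquad∎$$

**Theorem 8.** There are absolute constants $c>0$ and $p_0$ with the following property. For every integer $r$ with $1\le r<c\,2^{\log^*T}$, there is a sequence of at most $T$ plug-in and unplugging requests such that:

1. every network in the sequence has degree at most $1800$ and is admissible with $p=p_0$;
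2. every agent has at most seven states, and the uncertainty consists of independent scalars in $[-1,1]$;
3. no sequence of robustly stabilizing gains changes only within $r$ hops of the touched agents.

Item 3 holds even for dense gains chosen with knowledge of the whole sequence.

*Proof.* Choose the least $\ell$ with $m=2^\ell\ge2r+4$. Take the multigraph of Lemma 6, replace each edge by $D$ copies, and let $n$ be the resulting number of edges. Apply Lemma 7 to the edges at each vertex.

*The agents.* Each group becomes a *hub* agent $h$. Each edge becomes a *link* agent $e$, adjacent to the six groups that contain it. There are $6n/D$ hubs.

A hub has one state $x_h$ and no input. A link has states $z_e$ and $y_{e,h}$, one of the latter for each of its hubs, and an input $u_e\in\mathbb R^5$. Define

$$(o_{e,h})_h=\Big(u_{e,1},\ldots,u_{e,5},\ z_e-\sum_{j}u_{e,j}\Big).$$

With sums taken over the neighbors that are present, the undisturbed dynamics are

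$$x_h^+=\frac6D\sum_ey_{e,h},\qquad z_e^+=\sum_h\theta_{e,h}x_h,\qquad y_{e,h}^+=\vartheta_{e,h}o_{e,h}.$$

The parameters $\theta_{e,h},\vartheta_{e,h}\in[-1,1]$ are unknown. Each has the usual multiplier $\lambda(\eta^2-v^2)$, $\lambda\ge0$, where $\eta$ is the component for the row it enters.

*The requests.* First plug in all hubs. The *lifetime* of a link with ends $a,a'$ is $[a_1,a_m]\cap[a'_1,a'_m]$, which is nonempty by interlacing. In phase $s=1,\ldots,n_\ell$, plug in the links whose lifetimes start at $s$, one at a time, and call the result *snapshot $s$*. Then unplug those whose lifetimes end at $s$.

There are at most $3Dn_\ell^2$ requests. Since $2n_{j+1}^2\le2^{2n_j^2}$, the $\log^*$ of this number is at most $\ell+O(1)$. Also $2^\ell\le12r$. So there are at most $T$ requests if $c$ is small enough.

*Admissibility.* During phase $s$, every present link has $s$ in its lifetime. Lemmas 6 and 7 therefore match the present links to distinct adjacent hubs. Choose $u_e$ so that $o_{e,h}=z_e$ at the matched hub and $o_{e,h}=0$ elsewhere. Then $|u_e|^2\le z_e^2$.

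Let $P$ be diagonal, with weight $25D$ on $x_h$, weight $4$ on $z_e$, weight $2$ on matched $y_{e,h}$, and weight $D+1$ on unmatched $y_{e,h}$. Take $\lambda=1/24$ for each $\theta_{e,h}$. For $\vartheta_{e,h}$, take $\lambda$ equal to the reciprocal of the weight of $y_{e,h}$.

The link components of $\eta$ then cancel in (4). After maximizing over the hub components, the left side of (4) is at most

$$|\zeta|^2+24D\sum_hx_h^2+2\sum_ez_e^2+\frac12\sum_h\Big(\sum_ey_{e,h}\Big)^2.$$

Each hub has at most one matched link, so the last term is at most $\sum_{\rm matched}y_{e,h}^2+D\sum_{\rm unmatched}y_{e,h}^2$. Thus (4) holds. Only finitely many forms $N_i$ occur, independently of $r$. Hence (2b) and (2c) hold for an absolute constant $p_0$, with $B_{d,i}=I$ and $\gamma_i^2=7p_0$.

*A necessary condition for stability.* For an arbitrary gain $K$, let $k_{e,h}$ be the coefficient of $z_e$ in $o_{e,h}$. It depends only on the block $K_{ee}$, and $\sum_hk_{e,h}=1$. We claim that robust stability implies

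$$\frac6D\sum_ek_{e,h}<1\qquad\text{for every hub }h. \tag{6}$$

Fix $h$. For its links, let $\theta_{e,h}=\vartheta_{e,h}=\sigma_e$ be independent uniform signs, and set all other parameters to zero. Repeatedly deleting zero rows of the closed-loop matrix, with the matching columns, leaves the principal submatrix $A$ on $x_h$ and the states $z_e,y_{e,h}$ of these links. Stability gives $\det(I-A)>0$.

Expand this determinant in principal minors of $A$, and average over the signs. A minor survives only if it contains both or neither of $z_e,y_{e,h}$ for each $e$. The rows $z_e$ are supported on the single column $x_h$, and the diagonal entry at $x_h$ is zero. So only the empty minor and those on $\{x_h,z_e,y_{e,h}\}$ can contribute. The average is $1-(6/D)\sum_ek_{e,h}$, which proves (6).

*The contradiction.* Suppose that gains as in item 3 exist. For a vertex $a$ of the multigraph, put $s(a)=a_{m/2}$. Let $a$ be either end of a link $e$. If a request concerning a link $e'$ touches an agent within $r$ hops of $e$, then each end $b$ of $e'$ is within distance $r+1$ of $a$ in the multigraph. Interlacing gives

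$$b_1\le a_{r+2}\le s(a)\le a_{m-r-1}\le b_m.$$

So $e'$ is present in snapshot $s(a)$. Taking $e'=e$ shows that this snapshot contains every link at $a$.

If $e$ has ends $a,a'$, then every such $e'$ is plugged in before both snapshots $s(a),s(a')$ and unplugged after both. Hence the coefficients $k_{e,h}$ are the same in these two snapshots.

Apply (6) to each hub in the snapshot of its own vertex, and sum over all hubs. Because $\sum_hk_{e,h}=1$ for each link, the result is $6n/D<6n/D$, a contradiction. ∎

**Corollary 9.** For fixed $D\ge1800$, $p\ge p_0$ and $\varepsilon\in(0,1]$, the least redesign radius of an $\varepsilon$-lossless protocol under Assumption 1 is $\Theta(2^{\log^*T})$ as $T\to\infty$.

**Remark 3.** The growth of the radius is caused by uncertainty. If the dynamics are known and $\mathbf P_i=\{0\}$, the forms $N_i$ do not depend on the weights. Lemma 2 then gives the constant radius $\rho$.

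## 5. Conclusion

On bounded-degree gray-box networks, plug-and-play redesign can accept every request admitted by a uniformly bounded centralized certificate, with an arbitrarily small loss in the agents' $\mathcal H_2$ bounds. In the worst case, the required radius grows as $2^{\log^*T}$. In particular, no fixed radius suffices for static state feedback.

Our constants are large and have not been optimized. Three questions remain open: whether the optimal radius can be combined with the small subproblems of Theorem 5, whether the lower bound persists with one full uncertainty block per agent, and whether the minimum of $\sum_i\gamma_i^2$ can be tracked when the individual bounds are not prescribed.

## References

- Beimel, A., Nissim, K., and Stemmer, U. (2016). Private learning and sanitization: pure vs. approximate differential privacy. *Theory of Computing*, 12.
- Bell, G.C. and Nagórko, A. (2021). Property A and duality in linear programming. arXiv:2109.04891.
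- Bentley, J.L. and Saxe, J.B. (1980). Decomposable searching problems I. *J. Algorithms*, 1.
- Berberich, J., Scherer, C.W., and Allgöwer, F. (2023). Combining prior knowledge and data for robust controller design. *IEEE Trans. Automat. Control*, 68.
- Bodmer, S., Saccani, D., Zeilinger, M.N., and Carron, A. (2026). Anytime plug-and-play control with contract-based distributed MPC. arXiv:2607.04215.
- Brodal, G.S. and Fagerberg, R. (1999). Dynamic representations of sparse graphs. *WADS*.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2023). Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*.
- Cycon, H.L., Froese, R.G., Kirsch, W., and Simon, B. (1987). *Schrödinger Operators*. Springer.
- Demko, S., Moss, W.F., and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Math. Comp.*, 43.
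- Farokhi, F., Langbort, C., and Johansson, K.H. (2013). Optimal structured static state-feedback control design with limited model information for fully-actuated systems. *Automatica*, 49.
- Linial, N. and Saks, M. (1993). Low diameter graph decompositions. *Combinatorica*, 13.
- Nestor, M.C.A. and Teng, F. (2026). Distributed synthesis of gray-box distributed $\mathcal H_2$ controllers. arXiv:2605.17597.
- Pinsker, M.S. (1973). On the complexity of a concentrator. *7th International Teletraffic Congress*.
- Riverso, S., Farina, M., and Ferrari-Trecate, G. (2013). Plug-and-play decentralized model predictive control for linear systems. *IEEE Trans. Automat. Control*, 58.
- Saccani, D., Massai, L., and Ferrari-Trecate, G. (2026). Distributed performance boosting through neural control for plug-and-play networks. arXiv:2610.23292.
- Shin, S., Lin, Y., Qu, G., Wierman, A., and Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.*, 61.
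- Stoustrup, J. (2009). Plug & play control: control technology towards new challenges. *European J. Control*, 15.
- Welikala, S., Lin, H., and Antsaklis, P. (2022). A decentralized analysis and control synthesis approach for networked systems with arbitrary interconnections. arXiv:2204.09756.
- Zeilinger, M.N., Pu, Y., Riverso, S., Ferrari-Trecate, G., and Jones, C.N. (2013). Plug and play distributed model predictive control based on distributed invariance and optimization. *IEEE CDC*.
- Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
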